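# Conditional Independence Testing with Unlabeled Data: The Minimax Cost of the Model-X Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests of the hypothesis that a feature $X$ and a response $Y$ are independent given a covariate $Z$, when labeled triples are scarce and unlabeled pairs $(X,Z)$ are plentiful. Model-X methods appeal to such pairs to treat the law of $X$ given $Z$ as known, and we ask how many are really needed. For discrete variables we determine the minimax separation rate, up to absolute constants, for all alphabet sizes and all labeled and unlabeled sample sizes. For binary $X,Y$ with $k$ strata and $n$ labels, a total of order $k^{5/6}n^{1/3}$ pairs is necessary and sufficient to match an oracle that knows the law of $(X,Z)$. The standard robustness guarantee for model-X tests requires many more than $nk$. For $d$-dimensional covariates and Hölder smoothness $s\le1$, the threshold is $n^{2d/(4s+d)}$. Without unlabeled data, our lower bound shows that the general-alphabet tester of Canonne, Diakonikolas, Kane and Stewart is optimal in every parameter, a question their work left open.

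## 1 Introduction

Variable selection and causal discovery both ask whether a feature carries information about a response once other covariates are accounted for. In genetic and medical studies the response is often the expensive part of a record, while the feature and covariates are on file for many more individuals. The model-X framework of Candès et al. (2018) turns this imbalance into an assumption. It takes the law of the feature given the covariates as known, partly on the grounds that unlabeled records can supply it.

Here we account for those records explicitly. Let $P$ be a distribution of $(X,Y,Z)$ on $[A]\times[B]\times[k]$, with $A,B\ge2$. For integers $1\le n\le N\le M$, we observe parts of $M$ independent draws from $P$:
$$
\{(X_i,Y_i,Z_i)\}_{i\le n},\qquad \{(X_i,Z_i)\}_{n<i\le N},\qquad \{Z_i\}_{N<i\le M}.
$$
The semi-supervised problem is $M=N$, and the supervised problem is $M=N=n$. We call each value of $Z$ a stratum and measure dependence by
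$$
\Delta(P)=\sum_{x,y,z}p_z|\delta_{xy|z}|,\qquad \delta_{xy|z}=p_{xy|z}-p_{x|z}\,p_{y|z}.
$$
This quantity is within constant factors of the total variation distance to the conditionally independent laws (Canonne et al., 2018). The *critical radius* $\varepsilon^*$ is the infimum of the $\varepsilon$ for which some randomized test of $\Delta=0$ against $\Delta\ge\varepsilon$ has worst-case error probabilities summing to at most $1/3$. Since $\Delta\le2$, we have $\varepsilon^*\le2$.

Two bodies of work bear on $\varepsilon^*$. The first concerns the robustness of model-X tests. Berrett et al. (2020) bound the excess type I error of the conditional randomization test by a total variation distance between the true and estimated laws of all $n$ features. Li and Liu (2023) and Niu et al. (2024) relax this requirement by also modeling the response. These results give sufficient conditions for particular procedures, and do not identify what every test needs.

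The second is distribution testing. Canonne et al. (2018) give a supervised tester for all $A,B,k$. They prove it optimal for bounded $A,B$, and for $A=B=k$ at constant $\varepsilon$. The case $k=1$ is due to Diakonikolas and Kane (2016). Trade-offs between unequal sample sizes are known for two-sample testing (Acharya et al., 2014; Bhattacharya and Valiant, 2015). We know of no such characterization for conditional independence.

Our test rests on a simple identity. If $X'$ is the feature of an independent record from the same stratum, then
$$
\mathbb E\big[\mathbf 1\{Y=y\}(\mathbf 1\{X=x\}-\mathbf 1\{X'=x\})\,\big|\,Z=z\big]=\delta_{xy|z}.\tag{1.1}
$$
One unlabeled partner therefore centers a labeled record exactly, even when $p_{x|z}$ cannot be estimated.

The analysis answers three questions.

1. *What is the optimal trade-off between the sample sizes?* We determine $\varepsilon^*$ up to absolute constants for all $(A,B,k,n,N,M)$ (Theorems 2 and 3). This also closes the supervised problem for general alphabets (Corollary 4.1).
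2. *How much unlabeled data replaces the model-X assumption?* We give a necessary and sufficient condition for matching a test that knows $P_{X,Z}$ (Corollary 4.2).
3. *What happens with continuous covariates?* We find the critical radius under Hölder conditions that leave the regression of $Y$ on $Z$ unrestricted (Theorem 4).

Section 2 constructs the test, and Section 3 bounds its errors. Section 4 gives the lower bound and compares observation structures. Section 5 treats continuous covariates, Section 6 discusses related methods, and Section 7 concludes. Proofs are in the Supplementary Material that follows.

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\vee,\wedge$ for maximum and minimum. The symbols $c,C$ denote positive constants that may change from line to line, and $\lesssim,\gtrsim,\asymp$ hide such constants. They are absolute, except in Theorem 4 and its proof, where they depend on $(s,d)$.

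## 2 Testing via Matching and Reweighting

### 2.1 Two-Step Construction

Reserve disjoint blocks of $\lfloor n/3\rfloor$ triples, $\lfloor N/3\rfloor$ pairs and $\lfloor M/3\rfloor$ values of $Z$, in this order. From them take three samples of triples, three samples of pairs and one sample of $Z$'s. Their sizes are independent Poisson variables with means $n/1000$, $N/1000$ and $M/1000$, respectively. If a block runs out, accept the null. By Markov's inequality this has probability at most $0.021$.

In the definition and analysis of the test, $n,N,M$ denote these Poisson means. The substitution changes our rates only by constant factors.

- **Step 1: Matching within strata.** Take the first sample of triples and the first sample of pairs. If stratum $z$ contains $L_z$ triples and $U_z$ pairs, match the first $K_z=L_z\wedge U_z$ of each. With $X_i'$ the feature of the partner of triple $i$, set
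$$
W_{xyz}=\sum_{i\le K_z}\mathbf 1\{Y_i=y\}\big(\mathbf 1\{X_i=x\}-\mathbf 1\{X_i'=x\}\big).
$$
The second samples give an independent copy $W'$.

- **Step 2: Weighted aggregation.** With the weights $g$ defined below, compute
$$
T=\sum_{x,y,z}g_{xyz}W_{xyz}W'_{xyz},
$$
and reject when $T>C_1\sqrt{k\wedge M}$.

### 2.2 Choosing the Weights from Marginal Counts

For $t>0$ define
$$
\omega(t)=\frac{nNt^2}{1+Nt},\qquad \frac1{\alpha(t)}=\frac1{1+Nt}+\frac1A,\qquad \frac1{\beta(t)}=\frac1{1+nt}+\frac1B .
$$
A stratum of mass $t$ yields about $\omega(t)$ matches. Its sample can resolve about $\alpha(t)$ values of $X$ and $\beta(t)$ values of $Y$.

Let $R_z$ be the counts in the sample of $Z$'s. Let $R_{xz}$ be the counts in the third sample of pairs, and $R'_{yz}$ those in the third sample of triples. Put
$$
\hat p_z=\frac{R_z+1}{M}+\frac{\varepsilon}{k},\qquad
\hat u_{xz}=\frac{1+R_{xz}}{1+N\hat p_z}+\frac1A,\qquad
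\hat v_{yz}=\frac{1+R'_{yz}}{1+n\hat p_z}+\frac1B,
$$
$$
g_{xyz}=\Big\{\omega(\hat p_z)\sqrt{\alpha(\hat p_z)\beta(\hat p_z)}\;\hat u_{xz}\hat v_{yz}\Big\}^{-1}.
$$

## 3 Error Bounds for the Matching Test

Write $w_z=\mathbb EK_z$ and $q_{xy|z}=p_{x|z}p_{y|z}$.

**Proposition 1 (Mean and variance).** *We have $\omega(p_z)/2\le w_z\le2\omega(p_z)$. For any fixed positive weights,*
$$
\mathbb ET=S:=\sum_{x,y,z}g_{xyz}w_z^2\delta_{xy|z}^2,\qquad \operatorname{Var}T\le\Gamma+2\sqrt\Gamma\,S,
$$
*where $\Gamma=16\sum_{x,y,z}g_{xyz}^2w_z^2(p_{xy|z}+q_{xy|z})^2$.*

To state the rate, let $a=A\wedge(1+N/k)$ and $b=B\wedge(1+n/k)$, and define
$$
r_1^2=\frac{AB}{n}\sqrt{\frac{k}{ab}},\qquad
r_2^2=\frac{AB\,k^{3/2}}{nN},\qquad
r_3^4=\frac{AB\,k^3\sqrt{k\wedge M}}{nNM^2},\qquad r=r_1\vee r_2\vee r_3 .
$$

**Theorem 2 (Upper bound).** *There are absolute constants $C_0,C_1$ such that, whenever $C_0r\le\varepsilon\le2$, the worst-case error probabilities of the test sum to at most $1/3$.*

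The three terms have different sources. The term $r_1$ is the cost of detecting dependence when unrecognized frequent symbols add noise. The term $r_2$ arises when most labeled records have no partner. The term $r_3$ arises when rare strata cannot be told from more frequent ones.

## 4 Minimax Rates and Comparisons

**Theorem 3 (Lower bound).** *For all $A,B\ge2$, $k\ge1$ and $1\le n\le N\le M$, we have $\varepsilon^*\ge c\,(1\wedge r)$. Together with Theorem 2, this gives*
$$
\varepsilon^*\asymp1\wedge(r_1\vee r_2\vee r_3).
$$

### 4.1 Optimality in the Supervised Problem

**Corollary 4.1.** *Let $n=N=M$ and $A\ge B$, and let $\varepsilon$ be below a small absolute constant. The number of samples necessary and sufficient to test at separation $\varepsilon$ is of order*
$$
\min\Big\{\frac{k^{7/8}(AB)^{1/4}}{\varepsilon},\frac{k^{6/7}(AB)^{2/7}}{\varepsilon^{8/7}}\Big\}
\vee\frac{k^{3/4}(AB)^{1/2}}{\varepsilon}
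\vee\frac{k^{2/3}A^{2/3}B^{1/3}}{\varepsilon^{4/3}}
\vee\frac{(kAB)^{1/2}}{\varepsilon^2}.
$$

Sufficiency is due to Canonne et al. (2018). The new part is necessity for all values of the four parameters.

### 4.2 Comparison With the Model-X Oracle

The oracle sees the $n$ triples and knows $P_{X,Z}$ exactly, which is at least what the model-X framework assumes.

**Corollary 4.2.** *The critical radius of the oracle is of order $1\wedge r_{\rm or}$, where $r_{\rm or}^2=B\sqrt{kA/b}\,/n$. Along any sequence of problems with $M=N$ and $r_{\rm or}\to0$,*
$$
\varepsilon^*\asymp r_{\rm or}\quad\Longleftrightarrow\quad N\gtrsim k\big\{A+(Ab)^{1/6}r_{\rm or}^{-2/3}\big\}.
$$
*For bounded $A,B$, the condition reads $N\gtrsim k^{5/6}n^{1/3}$.*

For binary variables, $k\varepsilon^{-2/3}$ pairs thus replace the oracle at separation $\varepsilon$. Estimating $P_{X,Z}$ to accuracy $\varepsilon$ would take order $k\varepsilon^{-2}$ pairs.

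### 4.3 Comparisons Between Observation Structures

Table 1 specializes Theorem 3 and Corollary 4.2. Unlimited observations of $Z$ recover only part of the gain from pairs in the binary case, and none of it when $A=B=k$.

**Table 1.** Order of the number of labels needed. The third row applies when its entry is at most $N$.

| Extra information | $A=B=2$ | $A=B=k$, small constant $\varepsilon$ |
|---|---|---|
| None | $\frac{\sqrt k}{\varepsilon^2}\vee\min\{\frac{k^{7/8}}{\varepsilon},\frac{k^{6/7}}{\varepsilon^{8/7}}\}$ | $k^{7/4}$ |
| Unlimited $Z$'s | $\frac{\sqrt k}{\varepsilon^2}\vee\frac{k^{3/4}}{\varepsilon}$ | $k^{7/4}$ |
| $N$ pairs in total | $\frac{\sqrt k}{\varepsilon^2}\vee\frac{k^3\sqrt{k\wedge N}}{N^3\varepsilon^4}$ | $k^{5/3}\vee k^{7/3}N^{-1/3}$ |
| $P_{X,Z}$ known | $\frac{\sqrt k}{\varepsilon^2}$ | $k^{5/3}$ |

## 5 Continuous Covariates and Hölder Smoothness

Testing with continuous $Z$ is impossible without assumptions (Shah and Peters, 2020). Let $X,Y\in\{-1,1\}$, and let $Z\in[0,1]^d$ have an unknown density with values in $[1/2,2]$. Fix $s\in(0,1]$. Assume that
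$$
\mu(z)=\mathbb E(X\mid Z=z)\qquad\text{and}\qquad\gamma(z)=\operatorname{Cov}(X,Y\mid Z=z)
$$
both satisfy $|f(z)-f(z')|\le\|z-z'\|_\infty^s$. As in the model-X framework, the null places no condition on the law of $Y$ given $Z$. Define $\varepsilon^*$ over this class, with $\Delta=\mathbb E|\gamma(Z)|$ and $M=N$.

**Theorem 4 (Hölder model).** *The critical radius satisfies*
$$
\varepsilon^*\asymp n^{-2s/(4s+d)}\vee(nN)^{-2s/(4s+3d)}.
$$
*The radius of the oracle is of order $n^{-2s/(4s+d)}$. It is attained if and only if $N\gtrsim n^{2d/(4s+d)}$.*

No unlabeled data are needed when $d\le4s$. In every dimension, a number of pairs subquadratic in $n$ suffices.

## 6 Connections With Existing Tests

**Conditional randomization with an estimated law.** The guarantee of Berrett et al. (2020) holds for any test statistic, and is informative when $n$ times the squared estimation error is small. With worst-case estimation rates, this means $N\gg nk$ for binary $X$, and $N\gg n^{1+d/(2s)}$ in the Hölder model. Our thresholds are smaller because (1.1) gives unbiased centering for one particular statistic.

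**Discrete testers.** Reweighting a quadratic statistic by independent counts follows the flattening method of Diakonikolas and Kane (2016), which Canonne et al. (2018) apply within strata. Imitating the null by exchanging values between records with similar $Z$ appears in Sen et al. (2017). A related device is used for testing conditional mutual information by Seyfried et al. (2025).

**Lower-bound constructions.** We use random sign perturbations (Paninski, 2008) and masking by heavy elements (Batu et al., 2013; Chan et al., 2014; Diakonikolas and Kane, 2016). Matching moments up to degree three, and using heavy rows together with heavy columns, are ideas of Canonne et al. (2018). Two further ingredients give the general result. One places all dependence in auxiliary signs, which reduces the divergence to a posterior odds calculation. The other is a pair of priors that cannot be distinguished from a stratum with one labeled record, however many unlabeled records it has.

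**Smooth models.** Neykov et al. (2021) obtain the supervised rate $n^{-2/5}$ for scalar $Z$ under Lipschitz conditions on the conditional laws of both $X$ and $Y$. Theorem 4 gives that rate at $s=d=1$, and exhibits a second regime when $d>4s$. Lee et al. (2026) use unlabeled covariates in the different problem of two-sample testing.

## 7 Conclusion

Unlabeled records help a conditional independence test by supplying partners for labeled records and by revealing which symbols and strata are frequent. Neither use requires an accurate estimate of the feature distribution, and our lower bounds show that no other use improves the rate.

Three questions remain. (1) We fix the error probability and do not optimize constants, so the sharp dependence on the level is open. (2) Additional pairs $(Y,Z)$ would give a different trade-off. (3) Theorem 4 does not cover $s>1$ or unrestricted covariate densities.

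## Supplementary Material

### S1 Proof of Proposition 1

Fix a stratum and drop its index. The counts $L,U$ are independent Poisson variables with means $\lambda=np\le\lambda'=Np$. We use the identity $\mathbb E[Lf(L)]=\lambda\mathbb Ef(L+1)$.

With $0/0=0$, we have $LU/(L+U)\le K\le L\mathbf 1\{U\ge1\}$. Jensen's inequality gives
$$
\frac{\lambda\lambda'}{\lambda+\lambda'+2}\le\lambda\lambda'\,\mathbb E\frac1{L+U+2}\le w\le\lambda(1\wedge\lambda').
$$
Hence $\omega(p)/2\le w\le2\omega(p)$. The Poincaré inequality for Poisson variables gives
$$
\operatorname{Var}K\le\lambda\mathbb P(L<U)+\lambda'\mathbb P(U<L)=\mathbb E[L;L\le U]+\mathbb E[U;U\le L]\le2w .
$$

Within the stratum, $W$ is a sum of $K$ independent copies of $D=e_{XY}-e_{X'Y}$, where the $e_{xy}$ are basis vectors. By (1.1), $\mathbb EW=w\delta$. The pair $(X',Y)$ has law $q$, so
$$
\operatorname{Cov}W=w\operatorname{Cov}D+\operatorname{Var}(K)\,\delta\delta^\top\preceq2w\,\mathbb EDD^\top\preceq4w\operatorname{diag}(p_{xy}+q_{xy}).
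$$

Different strata are independent. Let $m$ and $\Sigma$ be the mean and covariance of the full vector $(\sqrt{g_{xyz}}W_{xyz})$. Then $\|m\|_2^2=S$, and the last display gives $\operatorname{tr}\Sigma^2\le\Gamma$. Thus $\mathbb ET=S$ and
$$
\operatorname{Var}T=\operatorname{tr}\Sigma^2+2m^\top\Sigma m\le\Gamma+2\sqrt\Gamma\,S.\qquad\blacksquare
$$

### S2 Proof of Theorem 2

Put $\tau=\sqrt{k\wedge M}$ and assume $C_0\ge1$. The implicit constants below do not depend on $C_0$. Let $V=\sum g_{xyz}^2w_z^2q_{xy|z}^2$. Since $p_{xy|z}+q_{xy|z}=2q_{xy|z}+\delta_{xy|z}$,
$$
\Gamma\le128V+32g_{\max}S.\tag{S.1}
$$

The functions $\alpha,\beta$ are nondecreasing and at least $2/3$. They satisfy $\alpha(1/k)\in[a/2,a]$ and $\beta(1/k)\in[b/2,b]$. Define
$$
J(t)=\frac{\omega(t)}{\sqrt{\alpha(t)\beta(t)}},\qquad H(t)=\frac{1+Nt}{\sqrt{\alpha(t)\beta(t)}}.
$$
Both are nondecreasing, because $n\le N$ and every factor in the following products is nondecreasing:
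$$
J^2=\Big(\frac{\omega}{t}\Big)^2\frac t\alpha\,\frac t\beta,\qquad
H^2=\Big(1+\frac{1+Nt}A\Big)\Big(\frac{1+Nt}{1+nt}+\frac{1+Nt}B\Big).
$$
For $\lambda\ge1$ we also have $J(\lambda t)\le\lambda^2J(t)$ and $H(\lambda t)\le\lambda H(t)$.

**The largest weight.** Since $\hat u_{xz}\ge1/\alpha(\hat p_z)$ and $\hat v_{yz}\ge1/\beta(\hat p_z)$, we have $g_{xyz}\le1/J(\hat p_z)$. If $M\ge k$, then $\hat p_z\ge\varepsilon/k$ gives
$$
g_{\max}\le\frac{4}{\varepsilon^2J(1/k)}\le\frac{4\sqrt{ab}}{\varepsilon^2}\Big(\frac kn+\frac{k^2}{nN}\Big)\le\frac{4\sqrt k\,(r_1^2+r_2^2)}{\varepsilon^2}\le8\tau .
$$
If $M<k$, then $\hat p_z\ge1/M$ gives $g_{\max}\le4M^2/(nN)\le\sqrt M\,r_2^2\le4\tau$.

**The variance term.** Fix $z$, and write $p=p_z$ and $\hat p=\hat p_z$. For $R\sim\mathrm{Poi}(\lambda)$,
$$
\mathbb E(1+R)^{-1}\le\frac2{1+\lambda},\qquad \mathbb E(1+R)^{-4}\le1\wedge\frac{24}{\lambda^4}.
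$$
The second bound gives
$$
\mathbb E(p/\hat p)^4\le(Mp)^4\wedge24.\tag{S.2}
$$
The first bound, together with $1/\hat u_{xz}\le\alpha(\hat p)$, gives
$$
\mathbb E\Big[\sum_x\frac{p_{x|z}^2}{\hat u_{xz}^2}\,\Big|\,\hat p\Big]\le\alpha(\hat p)\sum_x\frac{2(1+N\hat p)\,p_{x|z}^2}{1+Np\,p_{x|z}}\le2\alpha(\hat p)\frac{1+N\hat p}{1+Np}.
$$
The same holds for $y$ with $(\beta,n)$ in place of $(\alpha,N)$, and the two sums are independent given $\hat p$. The contribution $V_z$ of the stratum therefore satisfies
$$
\mathbb E[V_z\mid\hat p]\le16\Big(\frac p{\hat p}\Big)^4\Big(\frac{1+N\hat p}{1+Np}\Big)^3\frac{1+n\hat p}{1+np}.
$$
If $\hat p\le p$, this is at most $16(p/\hat p)^4$. If $\hat p>p$, it is at most
$$
16\Big(\frac{N+1/\hat p}{N+1/p}\Big)^4\le16(1\wedge2Mp)^4 .
$$
By (S.2), $\mathbb EV_z\lesssim1\wedge Mp$. Summing over strata yields $\mathbb EV\lesssim\tau^2$.

**The signal.** Suppose $\Delta\ge\varepsilon$, and let $\mathcal Z=\{z:p_z\ge\varepsilon/(4k)\}$. The other strata contribute at most $\varepsilon/2$ to $\Delta$. By Cauchy–Schwarz,
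$$
\frac{\varepsilon^2}4\le S\,Q,\qquad Q=\sum_{z\in\mathcal Z}Q_z,\qquad Q_z=\frac{p_z^2}{w_z^2}\sum_{x,y}\frac1{g_{xyz}}.
$$
For $z\in\mathcal Z$,
$$
\mathbb E\Big[\sum_x\hat u_{xz}\,\Big|\,\hat p\Big]=\frac A{\alpha(\hat p)}+\frac{Np}{1+N\hat p}\le\frac A{\alpha(\hat p)}\Big(1+\frac p{\hat p}\Big),
$$
and likewise for $y$. Hence
$$
\mathbb E[Q_z\mid\hat p]\le\frac{4AB\,p^2}{\omega(p)^2}J(\hat p)\Big(1+\frac p{\hat p}\Big)^2 .
$$
Let $\bar p=p\vee M^{-1}$, so that $J(\hat p)\le J(\bar p)(1+\hat p/\bar p)^2$. The ratio $\hat p/\bar p\le4+(R_z+1)/(1\vee Mp)$ has bounded fourth moment, and so does $p/\hat p$ by (S.2). Cauchy–Schwarz gives
$$
\mathbb EQ_z\lesssim\frac{AB\,p^2J(\bar p)}{\omega(p)^2}.
$$

If $p\ge1/M$, the right side equals $AB\,H(p)/(nN)$, and $H(p)\le(1+kp)H(1/k)$. If $p<1/M$, then $\omega(p)\ge nNp^2/2$ and $J(1/M)\lesssim nN/M^2$, so
$$
\mathbb EQ_z\lesssim\frac{AB}{nNM^2p^2}\lesssim\frac{ABk^2}{nNM^2\varepsilon^2}.
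$$
Summing both bounds over strata,
$$
\mathbb EQ\lesssim\frac{AB(1+k/N)}{n\sqrt{ab}}+\frac{ABk^3}{nNM^2\varepsilon^2}\le\frac{r_1^2+r_2^2}{\sqrt k}+\frac{r_3^4}{\tau\varepsilon^2}\le\frac{3\varepsilon^2}{C_0^2\tau}.
$$

**The two errors.** Under the null, $S=0$ and $\mathbb ET^2\le128\,\mathbb EV\lesssim\tau^2$. Fix $C_1$ so that the type I error is at most $0.1$.

Under the alternative, Markov's inequality shows that with probability at least $0.95$ the weights satisfy $V\lesssim\tau^2$ and $S\gtrsim C_0^2\tau$. For such weights, (S.1) gives $\Gamma\lesssim S^2/C_0^2$, and Proposition 1 gives $\operatorname{Var}T\lesssim S^2/C_0$. If $C_0$ is large, Chebyshev's inequality gives $T\ge S/2>C_1\tau$ with conditional probability at least $0.95$. Including the event that a block runs out, the errors sum to at most $0.221$. $\blacksquare$

### S3 Proof of Theorem 3

#### S3.1 Reduction to Two Priors

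Multiply $n,N,M$ by $20$, which changes $r$ by a constant factor. Given a measure $\nu$ of total mass at least one, generate independent Poisson samples with intensities $n\nu$, $N\nu_{X,Z}$ and $M\nu_Z$. With probability at least $0.99$, they contain a data set of the original sizes from the normalized measure.

Consider two priors on $\nu$, and let $\mathbb P_0,\mathbb P_1$ be the resulting laws of the samples. Suppose that:

- under the null prior, the normalized measure always has $\Delta=0$;
- under the alternative prior, it has $\Delta\ge\varepsilon$ with probability at least $0.9$;
- $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le0.02$.

Then $\varepsilon^*\ge\varepsilon$. Otherwise some test would distinguish $\mathbb P_0$ from $\mathbb P_1$ with total error at most $1/3+0.12$, whereas Pinsker's inequality forces total error at least $0.9$.

Let $A'=\lfloor A/2\rfloor$ and $B'=\lfloor B/2\rfloor$. We write $X=(i,\xi)$ and $Y=(j,\zeta)$, with a *row* $i\in[A']$, a *column* $j\in[B']$ and signs $\xi,\zeta\in\{\pm1\}$.

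#### S3.2 The Term $r_1$

**Priors.** Let $\eta=1/100$ and $\theta=c(1\wedge r_1)$ with $c\le1$, and set
$$
h_1=1\vee\frac{A'}{1+N/k}\asymp\frac Aa,\qquad h_2=1\vee\frac{B'}{1+n/k}\asymp\frac Bb .
$$
Every stratum has mass $1/k$ and is generated independently as follows. Each row is independently *heavy*, with weight $h_1$, with probability $\eta/h_1$. Otherwise it is *light*, with weight $1$. Columns are treated in the same way with $h_2$. Let $u_i$ and $v_j$ be the row and column weights, each normalized to sum to one.

Call a cell $(i,j)$ light if its row and column are both light. With independent uniform signs $\sigma_{ij}$, the alternative is
$$
P(i,\xi,j,\zeta\mid z)=\tfrac14u_iv_j\big(1+\theta\sigma_{ij}\,\xi\zeta\,\mathbf 1\{(i,j)\text{ light}\}\big).
$$
The null is the same with $\theta=0$.

The conditional marginals are $u_i/2$ and $v_j/2$, so $\Delta$ equals $\theta$ times the total mass of the light cells. The row weights sum to at least $A'$, so heavy rows have expected mass at most $\eta$. The same holds for columns. Thus $\Delta\ge\theta/2$ with probability at least $1-4\eta$.

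**Conditioning.** Let $\mathcal S$ record all the data except the signs $\zeta$. It has the same law under both priors and is independent of the $\sigma_{ij}$. What remains is the product $\chi_l=\xi_l\zeta_l$ for each labeled record $l$.

Given $\mathcal S$, these products are uniform under the null. Under the alternative, for a set $F$ of labeled records,
$$
\mathbb E\Big[\prod_{l\in F}\chi_l\,\Big|\,\mathcal S\Big]=\theta^{|F|}\,\mathbb P(\text{all cells met by }F\text{ are light}\mid\mathcal S)\tag{S.3}
$$
if $F$ meets every cell an even number of times. Otherwise the expectation is zero.

**Posterior odds.** Let $n_z$ and $N_z$ be the numbers of records in stratum $z$ in which $Y$ and $X$, respectively, are observed. Put
$$
\kappa_{1z}=\frac{e^{N_z/(1+N/k)}}{\eta h_1},\qquad\kappa_{2z}=\frac{e^{n_z/(1+n/k)}}{\eta h_2},\qquad\kappa_z=\kappa_{1z}\kappa_{2z}.
$$
Let $\mathcal C$ be a set of cells of stratum $z$, each containing at least two labeled records. We claim that
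$$
\mathbb P(\text{all cells of }\mathcal C\text{ are light}\mid\mathcal S)\le\kappa_z^{|\mathcal C|}.\tag{S.4}
$$

The likelihood of $\mathcal S$ factors over strata, and within a stratum into a row part and a column part. It therefore suffices to show that the rows of $\mathcal C$ are all light with posterior probability at most $\kappa_{1z}^{|\mathcal C|}$. The argument for columns is identical. The bound is trivial if $h_1=1$, so assume $h_1/A'=1/(1+N/k)$.

Suppose row $i$ contains $d_i\ge1$ cells of $\mathcal C$. It then has $m_i\ge2d_i$ records. Given the types of all other rows, its posterior odds of being light are at most
$$
\frac{h_1}{\eta}\,h_1^{-m_i}\Big(1+\frac{h_1}{A'}\Big)^{N_z}\le\frac{e^{N_z/(1+N/k)}}{\eta}\,h_1^{-d_i}\le\kappa_{1z}^{d_i}.
$$
The three factors on the left bound the prior odds, the change in the row's weight, and the change in the normalizing sum. Conditioning on the rows one at a time proves (S.4).

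**Divergence.** Let $L_{ijz}$ be the number of labeled records in a cell, and let
$$
\varphi(L)=\sum_{m\ge2,\ m\text{ even}}\binom Lm\theta^{2m}.
$$
By Parseval's identity, (S.3) and (S.4), one plus the chi-squared divergence given $\mathcal S$ is at most $\prod_{i,j,z}\{1+\kappa_z^2\varphi(L_{ijz})\}$. The conditional KL divergence is at most the logarithm of this product. Hence
$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\sum_{i,j,z}\mathbb E\big[\kappa_z^2\varphi(L_{ijz})\big].
$$

Given the types, the $L_{ijz}$ are independent Poisson variables with means
$$
\lambda_{ijz}=\frac nk u_iv_j\le\bar\lambda:=\frac{n\,h_1h_2}{kA'B'}\asymp\frac n{kab},
$$
and $N_z-n_z\sim\mathrm{Poi}(N/k)$ is independent of them. Since $n\le N$,
$$
\kappa_z^2\le\frac{1}{\eta^4h_1^2h_2^2}\exp\Big\{\frac{2(N_z-n_z)}{1+N/k}+\frac{4n_z}{1+n/k}\Big\}.
$$
The exponential has bounded mean, because $\mathbb Ee^{tR/(1+\lambda)}\le\exp(e^t-1)$ for $R\sim\mathrm{Poi}(\lambda)$ and $t\ge0$. Tilting by it keeps the cell counts Poisson and multiplies their means by at most $e^4$. Also, $\mathbb E\varphi(R)=\cosh(\theta^2\lambda)-1$. It follows that
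$$
\mathbb E\big[\kappa_z^2\varphi(L_{ijz})\mid\text{types}\big]\lesssim\frac{\cosh(e^4\theta^2\lambda_{ijz})-1}{h_1^2h_2^2}.
$$

If $h_1>1$ or $h_2>1$, then $\bar\lambda\le1$. Otherwise $\theta^2\bar\lambda\le r_1^2n/(kA'B')\lesssim(kab)^{-1/2}$. In both cases the argument of $\cosh$ is bounded. Since $\sum\lambda_{ijz}=n$,
$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\lesssim\frac{\theta^4n\bar\lambda}{h_1^2h_2^2}\asymp\frac{\theta^4n^2ab}{kA^2B^2}=\frac{\theta^4}{r_1^4}.
$$
A small choice of $c$ gives $\varepsilon^*\gtrsim1\wedge r_1$.

#### S3.3 The Terms $r_2$ and $r_3$

Since $\sqrt{ab}\le1+N/k$, we have $r_2\lesssim r_1$ whenever $N\gtrsim k$. If $k$ is bounded, this applies, and also $r_3^4\lesssim r_2^2/M^2\le r_2^4$. We may therefore assume that $k$ exceeds a large constant.

**Priors.** Take parameters $\theta\le1$, $\pi\le1/2$ and $p\le q$ satisfying
$$
kp\le1,\qquad k\pi q\le\tfrac12,\qquad Nq\le1,\qquad M(q-p)^2/q\le1.\tag{S.5}
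$$
One stratum has mass $1$ and a fixed product law. Each other stratum is independently a *decoy* with probability $\pi$, and a *signal* stratum otherwise.

A decoy has mass $q$ and the same law under both priors. Choose a row $i_0$ and a column $j_0$ uniformly and independently. A record has row $i_0$ with probability $1/2$, and a uniform row otherwise. Its column is drawn independently in the same way, and its signs are uniform and independent. Thus $X$ and $Y$ are independent in a decoy.

A signal stratum has mass $p$. With independent uniform signs $\sigma_i,\sigma'_j$, its law is
$$
P(i,\xi,j,\zeta\mid z)=\frac1{4A'B'}\Big(1+\frac{e_1\theta}2\sigma_i\xi+\frac{e_2}2\sigma_j'\zeta\Big).
$$
Under the null, $(e_1,e_2)$ is uniform on $\{(1,0),(0,1)\}$. Under the alternative, it is uniform on $\{(0,0),(1,1)\}$. Comparing with the product of the marginals gives $\sum_{x,y}|\delta_{xy|z}|=e_1e_2\theta/4$, so the null has $\Delta=0$.

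By (S.5) and Markov's inequality, the total mass is at most $52$ with probability at least $0.99$. Under the alternative, at least $k/8$ strata are signal strata with $e_1=e_2=1$, again with probability at least $0.99$. On these events $\Delta\gtrsim kp\theta$.

**One stratum.** Condition on a stratum having $m_1$ triples and $m_2$ pairs, and put $m=m_1+m_2$. We take densities of their contents with respect to the uniform law. For a signal stratum the density is
$$
f_{e_1e_2}=\mathbb E_{\sigma,\sigma'}\prod_{l\le m}(1+e_1s_l+e_2t_l),
$$
where $s_l=\theta\sigma_{i_l}\xi_l/2$, and $t_l=\sigma'_{j_l}\zeta_l/2$ for triples and $t_l=0$ for pairs. The difference between the two priors is
$$
D=\tfrac12(f_{11}+f_{00}-f_{10}-f_{01})=\frac12\sum_{F,G}\mathbb E\prod_{l\in F}s_l\;\mathbb E\prod_{l\in G}t_l,
$$
where the sum is over disjoint nonempty $F,G\subseteq[m]$.

A term vanishes unless $F$ meets each row evenly, and $G$ consists of triples and meets each column evenly. Let $E$ be the event that some two records share a row and some two triples share a column. Then $D=0$ unless $m_1\ge2$ and $m\ge4$, and always $|D|\le\theta^22^m\mathbf 1_E$.

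The uniform probability of $E$ is at most $4^m/(A'B')$. The decoy density is
$$
f_{\rm dec}=\mathbb E_{i_0}\prod_{l\le m}\frac{1+A'\mathbf 1\{i_l=i_0\}}2\;\cdot\;\mathbb E_{j_0}\prod_{l\le m_1}\frac{1+B'\mathbf 1\{j_l=j_0\}}2 .
$$
On $E$, keeping only a repeated row and a repeated column gives $f_{\rm dec}\ge4^{-m}A'B'$. Therefore
$$
\mathbb E_{\rm unif}\frac{D^2}{f_{\rm dec}}\le\frac{64^m\theta^4}{(A'B')^2}.\tag{S.6}
$$

**Divergence.** In the chi-squared divergence for one stratum, bound the null law from below by its decoy component. The count probabilities satisfy
$$
\frac{\mathrm{Poi}(\lambda;l)^2}{\mathrm{Poi}(\lambda';l)}=e^{\lambda'-2\lambda}\frac{(\lambda^2/\lambda')^l}{l!}.
$$
Summing over the number of $Z$-only records gives the factor $\exp\{M(q-p)^2/q\}\le e$. Put $\lambda_1=np^2/q$ and $\lambda_2=Np^2/q$, so that $\lambda_1\le\lambda_2\le1$. By (S.5) and (S.6), the chi-squared divergence is at most
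$$
\frac{e^3\theta^4}{\pi(A'B')^2}\sum_{m_1\ge2,\ m_1+m_2\ge4}\frac{(64\lambda_1)^{m_1}(64\lambda_2)^{m_2}}{m_1!\,m_2!}\lesssim\frac{\theta^4\lambda_1^2\lambda_2^2}{\pi A^2B^2}.
$$
The strata are independent, so
$$
\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\lesssim\frac{k\,\theta^4n^2N^2p^8}{\pi q^4A^2B^2}.\tag{S.7}
$$

**Choice for $r_2$.** We may assume $N\le k$. Take $p=q=1/k$, $\pi=1/2$ and $\theta=c(1\wedge r_2)$. Then (S.5) holds, and (S.7) is of order $\theta^4/r_2^4$. Thus $\varepsilon^*\gtrsim1\wedge r_2$.

**Choice for $r_3$.** We may assume $r_3>r_2$. If $M>k$, then $r_3^2=r_2k/M$, so $r_3<k/M$. In all cases $\rho=c(1\wedge r_3)$ is therefore at most $k/M$. Take
$$
\theta=1,\qquad p=\rho/k,\qquad q=1/M,\qquad\pi=(k\wedge M)/(2k).
$$
Then (S.5) holds, and (S.7) is of order $\rho^8/r_3^8$. Since $kp\theta=\rho$, we obtain $\varepsilon^*\gtrsim1\wedge r_3$. $\blacksquare$

### S4 Proofs of the Corollaries

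**Corollary 4.1.** Let $n=N=M$ and $A\ge B$. We claim that
$$
r_1^2\vee r_2^2\asymp\frac{\sqrt{kAB}}n\vee\frac{kA\sqrt B}{n^{3/2}}\vee\frac{ABk^{3/2}}{n^2}.
$$
For $n\ge k$, this follows from $1/(ab)\asymp1/(AB)\vee k/(nB)\vee k^2/n^2$. For $n<k$, both sides are of order $r_2^2$. Requiring each term to be at most $\varepsilon^2$ gives the last three terms of the corollary. Solving $r_3\le\varepsilon$ gives the first. $\blacksquare$

**Corollary 4.2.** The oracle can simulate any number of pairs, and $r=r_{\rm or}$ once $N=M$ is large. Conversely, when $N\ge kA$ the construction of S3.2 has $h_1=1$. The law $P_{X,Z}$ is then nonrandom and common to both priors, so that lower bound applies to the oracle.

For $M=N$, put $\Lambda=\sqrt{Ab}/r_{\rm or}^2$, which tends to infinity. Then
$$
\frac{r_1^4}{r_{\rm or}^4}=\frac Aa,\qquad\frac{r_3^4}{r_{\rm or}^4}=\Lambda\,\frac{k^{5/2}\sqrt{k\wedge N}}{N^3}.
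$$
The second ratio is bounded exactly when $N\gtrsim k\Lambda^{1/3}$, which forces $N\ge k$ eventually. In that case $r_2\lesssim r_1$, and the first ratio is bounded exactly when $N\gtrsim kA$. $\blacksquare$

### S5 Proof of Theorem 4

Let $\rho_1=n^{-2s/(4s+d)}$, $\rho_2=(nN)^{-2s/(4s+3d)}$ and $\rho=\rho_1\vee\rho_2$. For an integer $1/h$, use the $k=h^{-d}$ cubes of side $h$ as strata.

**Upper bound.** Choose $h^s\asymp\rho$, and take $g\equiv1$ in $T$. Let $\bar\gamma_z$ be the covariance of $X$ and $Y$ given that $Z$ lies in cube $z$. It is the average of $\gamma$ over the cube, plus the covariance of $\mu(Z)$ and $\mathbb E(Y\mid Z)$ there. Hence it is within $2h^s$ of every value of $\gamma$ on the cube. The binned table has $\delta_{xy|z}=xy\bar\gamma_z/4$.

All cubes have mass of order $1/k$, so $w_z\asymp w:=(n/k)\wedge(nN/k^2)$. In Proposition 1,
$$
S\asymp w^2\sum_z\bar\gamma_z^2,\qquad\sqrt\Gamma\lesssim\sqrt k\,w\lesssim kw^2\rho^2 .
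$$
The last step holds because $\sqrt k\,w\rho^2\asymp n\rho^{2+d/(2s)}\wedge nN\rho^{2+3d/(2s)}\gtrsim1$.

Under the null, $S\lesssim kw^2\rho^2$. If $\Delta\ge\varepsilon\ge4h^s$, then $\sum_zp_z|\bar\gamma_z|\ge\varepsilon/2$, so $S\gtrsim kw^2\varepsilon^2$. By Chebyshev's inequality, rejecting when $T>Ckw^2\rho^2$ succeeds once $\varepsilon$ is a large multiple of $\rho$.

**Lower bound.** Let $Z$ be uniform, and set $\theta=h^s/4$. Let $\phi(z)\in[0,1]$ be the $s$th power of $2/h$ times the distance from $z$ to the boundary of its cube. Then $\mathbb E\phi(Z)\asymp1$. Multiplying $\theta\phi$ on each cube by any number in $[-1,1]$ gives a function satisfying the Hölder condition. We use the reduction of S3.1.

For $\rho_1$, let $X$ and $Y$ have conditional mean zero. Under the alternative, put $\gamma=\theta\sigma_z\phi$ on cube $z$, with independent uniform signs $\sigma_z$. Apply the Parseval argument of S3.2, with one cell per cube and all cells light. The coefficients (S.3) are multiplied by $\prod_{l\in F}\phi(Z_l)\le1$, so
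$$
\mathrm{KL}\le k\{\cosh(\theta^2n/k)-1\}.
$$
This is of order at most $n^2h^{4s+d}$, and small, when $h^s$ is a small multiple of $\rho_1$. Since $\Delta\asymp h^s$, we get $\varepsilon^*\gtrsim\rho_1$. Here $P_{X,Z}$ is fixed, so the bound also holds for the oracle, which attains it by simulating pairs.

For $\rho_2$, we may assume $\rho_2\ge\rho_1$, which is equivalent to $N\le\rho_2^{-d/s}$. Take $h^s$ to be a small multiple of $\rho_2$, so that $k$ is a large multiple of $N$. Use S3.3 with $A'=B'=1$, $p=q=1/k$ and $\pi=1/2$. Omit the fixed stratum, since the total mass is now exactly one, and replace $\theta$ by $\theta\phi(Z)$. On a signal cube,
$$
\mu=\tfrac12e_1\theta\sigma\phi,\qquad\gamma=-\tfrac14e_1e_2\theta\sigma\sigma'\phi,
$$
and both functions vanish on decoys. The laws belong to the model, and $\Delta\gtrsim h^s$ with probability at least $0.9$ under the alternative.

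The locations of records within a cube are uniform under every component, and (S.6) holds conditionally on them because $\phi\le1$. Thus (S.7) gives $\mathrm{KL}\lesssim(nN)^2h^{4s+3d}$, which is small. Hence $\varepsilon^*\gtrsim\rho_2$.

Finally, $\rho_2\lesssim\rho_1$ holds exactly when $N\gtrsim n^{2d/(4s+d)}$. $\blacksquare$
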